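# When Is Delegated Bidding Competitive? A Rank Threshold for Nash Welfare

Claude

*Autonomous unpublished manuscript*

## Abstract

A designer divides items among centers, which bid an artificial currency on behalf of the individuals they represent. We ask when competition among many small centers eliminates the loss in Nash welfare, in markets that may have far more items than centers. The answer is governed by the rank $r\ge2$ of the valuation matrix. If no center holds more than an $\eta$ fraction of the currency, the Price of Anarchy of the Trading Post mechanism is $1+\Theta(\eta^{2/(r+1)})$. The constants are absolute, the number of divisible items is arbitrary, and no incoherence assumption is needed. The bound extends to Bayes–Nash equilibria with independent types, with welfare evaluated on expected utilities. Thus the loss vanishes when $r=o(\log(1/\eta))$. This threshold cannot be improved: when $r=\Omega(\log(1/\eta))$, there are instances on which every Bayes–Nash equilibrium of every mechanism without money loses a constant fraction.

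We also show that the First-Price auction, run on arbitrarily small lots, has pure Price of Anarchy $1+\Theta(\eta^{\min\{1,4/(r-1)\}})$. In this regime it outperforms the Trading Post, which reverses the ranking known for whole items. Finally, we give a deterministic truthful mechanism whose loss vanishes below the same threshold, provided the number of items is $\exp(o(\eta^{-1/4}))$. The upper bounds all rest on one geometric inequality, which limits how many bidders in a low-rank market can have market power.

## 1 Introduction

Food banks obtain donations from Feeding America by bidding an artificial currency in First-Price auctions [Pre22]. Each food bank then passes the food on to the people it serves. Aggarwal, Mertzanidis, Psomas and Wang [AMPW24] model this as *delegated bidding*: a center bids for a population with additive valuations and maximizes a generalized $p$-mean of their utilities. They prove that the First-Price auction has unbounded Price of Anarchy for Nash welfare. For the Trading Post mechanism [SS77] they prove a bound of $2$ for Nash welfare and $2\ell$ for the other means, where $\ell$ is the rank of the valuation matrix times its incoherence.

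A designer who sets up a market hopes that competition will make strategic behavior harmless. Having many bidders does not ensure this. Donations are differentiated and outnumber the food banks, so a center with a tiny budget can still dominate the items that suit its population. The known worst-case large-market bound for Fisher markets avoids this problem by requiring many more bidders than goods [CT16]. Aggarwal et al. suggest a different source of competition, namely small rank and incoherence. However, their guarantees stay at $2$, or above $\ell$, however many centers there are.

In this paper we determine when low rank makes a market competitive, how fast this happens, and which auction benefits most.

### 1.1 Our contribution

Let $r\geq2$ bound the rank of the valuation matrix, and let $\eta$ bound each center's share of the total budget. For $C$ centers of equal size, $\eta=1/C$. Our objective is the budget-weighted geometric mean of the centers' utilities. When centers maximize Nash welfare ($p=0$) and budgets are proportional to population, this is exactly the Nash welfare of all individuals. For random outcomes we evaluate it on expected utilities. Put
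$$\varepsilon^*=\eta^{\min\{1,\,4/(r-1)\}}.$$
The table gives the worst-case ratio of optimal to achieved welfare. All hidden constants are absolute.

| Mechanism | Solution concept | Ratio |
|---|---|---|
| Any mechanism without money (Theorem 1) | Best Bayes–Nash equilibrium, independent types | $1+\Omega(\varepsilon^*)$ |
| Trading Post (Theorems 2 and 3) | Pure Nash; for $p\ge-1$ also coarse correlated, and Bayes–Nash with independent types | $1+\Theta(\eta^{2/(r+1)})$ |
| First-Price on small lots (Theorem 4) | Pure Nash | $1+\Theta(\varepsilon^*)$ |
| Mechanism of Theorem 5, for $m$ items | Dominant strategies | $1+O(\eta^{1/(r+1)}+\eta^{1/4}\ln m)$, once this error is below a small constant |

These bounds locate a threshold. Let $\eta\to0$. If $r=o(\log(1/\eta))$, the ratios of both auctions tend to $1$, for any number of items and individuals. So does the ratio of the truthful mechanism, if $\ln m=o(\eta^{-1/4})$. If $r=\Omega(\log(1/\eta))$, then $\varepsilon^*=\Omega(1)$, and no mechanism is asymptotically optimal under private information. Incoherence appears in none of the bounds.

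The results also bear on the choice of auction. The instance that defeats the First-Price auction in [AMPW24] has $m$ items and $m$ centers, one of which needs two items. On that instance *every* allocation of whole items has zero Nash welfare. The Trading Post escapes because it splits items. When the First-Price auction may also split them, its worst-case loss in pure equilibrium is polynomially smaller than that of the Trading Post, for every fixed rank.

The main tool is a *markup inequality* (Lemma 3). Suppose each center $c$ has an item for which its scaled value exceeds every rival's by a relative margin $\delta_c$. Then, for an absolute constant $\kappa$,
$$\sum_c\delta_c^{(r-1)/2}\le\kappa^r,$$
however many centers and items there are. We deduce that every low-rank market with small budgets has a near-optimal allocation in which a typical center holds only a small share of any item (Lemma 5). A center can bid for such a bundle without moving prices much.

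Two limits should be kept in mind. First, for $p\neq0$ our results compare the equilibrium with the competitive allocation. They do not improve the $p$-mean guarantees of [AMPW24], which must depend on $\ell$ in the utilitarian and egalitarian cases. Second, we determine the threshold for Bayes–Nash equilibria but not the best rate below it. The exponent of the best mechanism lies between $2/(r+1)$ and $\min\{1,4/(r-1)\}$.

### 1.2 Related Work

**The Trading Post and delegation.** Brânzei, Gkatzelis and Mehta [BGM22] proved a Nash welfare bound of $2$ for the Trading Post, and [AMPW24] adapted it to centers. Our deviation argument follows theirs, but aims at a different bundle. Deligkas et al. [DFI+26] study fair division of indivisible goods through centers.

**Large markets.** Efficiency of market games with many traders and a fixed set of goods is classical [PS78]. The closest quantitative result is by Cole and Tao [CT16]. They bound the same objective by $e^{m\eta}$ in the Fisher market game, for linear utilities and for homogeneous gross substitutes with unique demands. That bound tends to $1$ only when $m=o(1/\eta)$. Feldman et al. [FIL+16] obtain efficiency in large auctions from uncertainty in supply or demand. Ostroy and Zame [OZ94] show, for nonatomic economies with infinitely many goods, that competition needs some form of market thickness. Our results give finite worst-case rates, with rank as the measure of thickness.

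**Low-rank markets.** Kroer et al. [KPSS22] use low rank to compute approximate market equilibria. Kroer and Peysakhovich [KP19] show that in large randomly drawn low-rank markets, agents have approximate twins. We assume no such generating process for the valuations.

**First-price and truthful mechanisms.** The link between pure first-price equilibria and market equilibria is known [HKMN11], as are supply-aware market equilibria with budgets [CKSS22]. The Partial Allocation mechanism of Cole, Gkatzelis and Goel [CGG13] is truthful and guarantees a $1/e$ fraction of the competitive utilities. They also give a mechanism for additive bidders that does well when every item is in high demand. Our truthful mechanism is a regularized and rescaled Partial Allocation mechanism.

**Convex geometry.** The exponent $(r-1)/2$ comes from approximating convex bodies by polytopes. The case of Lemma 3 with equal margins follows from a theorem of Naszódi, Nazarov and Ryabogin [NNR20]. Our proof allows unequal margins. It combines the point-plus-normal embedding of Bronshtein and Ivanov [BI75], the chain-of-balls count in [NNR20, Lemma 3], and Milman's position [Mil86]. Lemma 4 uses the sampling technique of Clarkson and Shor [CS89].

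## 2 Preliminaries

There are $m$ divisible items, each in unit supply. The $n$ individuals are partitioned into centers $I_1,\dots,I_C$. Individual $i$ has additive value $A_{j,i}\ge0$ for item $j$, and her valuation vector $A^{(i)}$ is nonzero. We assume no normalization.

Fix $p\in[-\infty,1]$. For a bundle $x\in\mathbb R_+^m$, let $u_c(x)$ be the largest $p$-mean of utilities that center $c$ can obtain by splitting $x$ among $I_c$. The function $u_c$ is continuous, concave, nondecreasing, homogeneous of degree one, and positive on strictly positive bundles.

Center $c$ has budget $w_c>0$, and $\sum_cw_c=1$. An *$(r,\eta)$-instance* has $\operatorname{rank}A\le r$ and $\max_cw_c\le\eta$. Throughout, $r\ge2$ and $0<\eta\le1$. Inequalities between vectors are coordinatewise.

**Welfare.** The welfare of an allocation is $\mathrm{NW}(x)=\prod_cu_c(x_c)^{w_c}$, and $\mathrm{OPT}$ is its maximum over feasible allocations. The maximizers are the competitive allocations of the Fisher market among the centers [Eis61]. For $p=0$ and $w_c=|I_c|/n$, $\mathrm{NW}$ is the geometric mean of all individuals' utilities.

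**Incomplete information.** In a *Bayesian $(r,\eta)$-instance*, the centers independently draw types from finite sets. A type specifies the valuation vectors of a center's individuals. All vectors of all types lie in one subspace of dimension at most $r$.

Index the pairs (center, type) by $k$. Let $\mu_k>0$ be the probability of the type, $u_k$ its utility function, and $w_k$ the center's budget. Thus $\sum_k\mu_kw_k=1$. Centers maximize expected utility. If $U_k$ is the expected utility conditional on the type, we set
$$\mathrm{NW}=\prod_kU_k^{\mu_kw_k}.$$
Here $\mathrm{OPT}$ is the maximum over all allocation rules that observe the types. Complete information is the case where every $\mu_k=1$.

**The Trading Post mechanism.** Center $c$ submits bids $b_{j,c}\geq0$ with total at most $w_c$. It receives the fraction $b_{j,c}/\sum_db_{j,d}$ of item $j$. An item with no positive bid is not allocated.

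**The First-Price auction on small lots.** Each item is a unit interval of lots, and a bid is a nonnegative step function on the lots. Each lot goes to a highest bidder, who pays its bid. A center whose payments exceed its budget has payoff $-\infty$. Ties follow a priority order that is piecewise constant over the lots. As is usual for first-price auctions, this order is specified as part of the equilibrium.

The next lemma is our only link between a center's demand and the rank. Missing proofs appear in Appendix A.

**Lemma 1.** *Let $w>0$ and $g\in\mathbb R^m_+$. Suppose $x$ maximizes $w\ln u_c(z)-g\cdot z$ over $z\ge0$.*

*(a) We have $g\cdot x=w$, and $u_c(z)/u_c(x)\le g\cdot z/w$ for every $z\geq0$.*

*(b) If $g_jx_j>0$, then some positive multiple $v$ of the valuation vector of an individual in $I_c$ satisfies $v\le g$ and $v_j=g_j$.*

## 3 Negative Results for All Mechanisms

All our lower bounds use centers with one individual each and equal budgets. They therefore hold for every $p$, and for proportional budgets. They are built from the following configuration. Let $\delta_0=2^{-10}$.

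**Lemma 2.** *Let $N\ge1$ be an integer and $0<\delta\le\delta_0N^{-2/(r-1)}$. There are unit vectors $e_1,f_1,\dots,e_N,f_N\in\mathbb R^r$ such that $\langle e_a,f_a\rangle=1-\delta$ for all $a$, and any two vectors from different pairs have inner product in $[1/2,(1-\delta)^2]$.*

**The cell market.** Items and individuals are vectors in $\mathbb R^r$, and the value of one unit of an item is the inner product. Supplies other than one are absorbed by scaling the rows of $A$.

The market has $N$ cells. Cell $a$ contains:

- a *special item* $e_a$ with supply $1/2$, and a *common item* $f_a$ with supply $S$;
- $L$ ordinary centers with vector $f_a$;
- one special center, whose vector is either *high*, $v_a^+=e_a/(1-\delta)$, or *low*, $v_a^-=(v_a^++f_a)/2$.

Thus $C=N(L+1)$. Let $\pi$ assign the unit price $1-\delta$ to special items and $1$ to common items. Put
$$\tau=\tfrac12\Big(\tfrac1{1-\delta}-(1-\delta)\Big)\in[\delta,2\delta].$$
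By Lemma 2, the following holds.

> $(\ast)$ Every center values the common item of its cell at its price, and every item of another cell at no more than its price. It values the special item of its cell at the price plus $0$, $\tau$ or $2\tau$, according as it is ordinary, low or high.

We use $\delta=\delta_0N^{-2/(r-1)}$ and one of two choices: $N=1$ and $L=35\lceil1/\eta\rceil$, or $N=\lceil1/\eta\rceil$ and $L=35$. Both have $C\ge1/\eta$. The quantity $\tau^2/(L+1)$ is $\Omega(\eta)$ in the first and $\Omega(\eta^{4/(r-1)})$ in the second. Taking the better choice gives
$$\frac{\tau^2}{L+1}=\Omega(\varepsilon^*).\tag{1}$$

**Theorem 1.** *There is a Bayesian $(r,\eta)$-instance with at most $2\lceil1/\eta\rceil$ items on which every Bayes–Nash equilibrium of every mechanism without money has $\mathrm{OPT}/\mathrm{NW}\ge1+\Omega(\varepsilon^*)$. The mechanism may be randomized and may know the prior. Moreover, every truthful mechanism has ratio $1+\Omega(\varepsilon^*)$ on some type profile of this instance.*

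*Proof.* Make each special center high or low with probability $1/2$, independently. Set $S=L+1-(1-\delta)/2-3\tau/4$. The total price of all items is then $C-3N\tau/4$.

**The optimum.** Let $\mathrm{OPT}(t)$ be the complete-information optimum at the type profile $t$. In each cell, give the special item to the special center, and divide the common item so that all $L+1$ utilities are equal. That utility is $1+\sigma$ for a high type and $1-\sigma$ for a low type, where $\sigma=\tau/(4(L+1))$. By Jensen's inequality and $L\ge35$,
$$\ln\mathrm{OPT}\ge\mathbb E\ln\mathrm{OPT}(t)\ge\tfrac12\ln(1-\sigma^2)\ge-\sigma^2\ge-\frac{\tau^2}{576(L+1)}.\tag{2}$$

**An equilibrium.** Identify each individual with her vector of unit values for the items. Let $U_a^\pm$ be the expected utilities of the two special types in cell $a$. Let $x_a$ be the expected bundle of the low type, and define
$$W_a=\tau/2-(v_a^--\pi)\cdot x_a.$$
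By $(\ast)$, $W_a\ge0$.

Compare each type's utility with the price of its expected bundle. The difference is at most $0$ for an ordinary center, at most $\tau$ for a high type, and exactly $\tau/2-W_a$ for a low type. Hence
$$\sum_k\mu_kU_k\le C-\tfrac12\sum_aW_a.\tag{3}$$

A high type can copy the low type's strategy. By independence, it then receives $x_a$ in expectation. Since $v_a^+-v_a^-=v_a^--f_a\ge v_a^--\pi$,
$$U_a^+\ge v_a^+\cdot x_a\ge U_a^-+\tau/2-W_a.$$
So one of $U_a^+-1$, $1-U_a^-$ and $W_a$ is at least $\tau/6$.

Let $\psi(z)=z-1-\ln z\ge0$. If $|z-1|\ge\tau/6$, then $\psi(z)\ge\tau^2/144$. Using $\sum_k\mu_k=C$ and (3),
$$-C\ln\mathrm{NW}=\sum_k\mu_k\psi(U_k)+C-\sum_k\mu_kU_k\ge\tfrac12\sum_a\big(\psi(U_a^+)+\psi(U_a^-)+W_a\big)\ge\frac{N\tau^2}{288}.$$
With (1) and (2), this gives $\mathbb E\ln\mathrm{OPT}(t)-\ln\mathrm{NW}\ge\tau^2/(576(L+1))=\Omega(\varepsilon^*)$, which proves the first claim.

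For a truthful mechanism, truth-telling is a Bayes–Nash equilibrium. Its welfare $\mathrm{NW}(t)$ at profile $t$ satisfies $\mathbb E\ln\mathrm{NW}(t)\le\ln\mathrm{NW}$, by Jensen's inequality. So some profile has the stated ratio. $\square$

## 4 The Trading Post Mechanism

Section 4.1 develops the consequences of low rank that all our upper bounds use. Sections 4.2 and 4.3 prove matching bounds for the Trading Post.

### 4.1 Implications of Low Rank

For an origin-symmetric convex body $Q\subset\mathbb R^d$, write $Q^\circ=\{\xi:\langle\xi,\zeta\rangle\le1\text{ for all }\zeta\in Q\}$. We use the following theorem of Milman [Mil86]; see [Pis89, Chapter 7].

> There is an absolute constant $\beta>0$ such that every origin-symmetric convex body $Q\subset\mathbb R^d$ has an invertible linear image $TQ$ for which $TQ$ and $(TQ)^\circ$ can each be covered by at most $e^{\beta d}$ Euclidean balls of radius one.

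Set $\kappa=5e^{2\beta}$.

**Lemma 3 (Markup inequality).** *Let $M$ be a nonnegative square matrix of rank at most $r$ with unit diagonal. Let $\delta_k\in(0,1]$ satisfy $M_{kl}\le1-\delta_k$ for all $l\ne k$. Then $\sum_k\delta_k^{(r-1)/2}\le\kappa^r$.*

*Proof.* Let $d\le r$ be the rank. Write $M_{kl}=\langle\xi_k,\zeta_l\rangle$, where the $\zeta_l$ span $\mathbb R^d$. Let $Q$ be the convex hull of the points $\pm\zeta_l$. All entries of $M$ lie in $[0,1]$, so $\xi_k\in Q^\circ$.

Apply Milman's map $T$ to the $\zeta_l$, and its inverse transpose to the $\xi_k$. This preserves $M$. We may therefore assume that $Q$ and $Q^\circ$ are each covered by at most $e^{\beta d}$ unit balls.

Put $z_k=\xi_k+\zeta_k$. For $s,t\in[1,2]$, the inequality $\|a+b\|_2^2\ge4\langle a,b\rangle$ gives
$$\|sz_k-tz_l\|_2^2\ge4\langle s\xi_k-t\xi_l,\;s\zeta_k-t\zeta_l\rangle=4\big(s^2+t^2-st(M_{kl}+M_{lk})\big).$$
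The right side equals $4(s-t)^2$ if $k=l$, and is at least $4(\delta_k+\delta_l)$ if $k\ne l$.

For each $k$, take the open balls of radius $\sqrt{\delta_k}$ centered at $sz_k$, for $s=1,\,1+\sqrt{\delta_k},\,1+2\sqrt{\delta_k},\dots$ up to $2$. There are at least $\delta_k^{-1/2}$ of them. By the last display, all these balls, over all $k$, are disjoint.

Their centers lie in $2Q+2Q^\circ$, so the balls are covered by at most $e^{2\beta d}$ balls of radius $5$. Comparing volumes gives $\sum_k\delta_k^{(d-1)/2}\le\kappa^d$. The lemma follows because $d\le r$ and $\delta_k\le1$. $\square$

The next lemma allows each index a limited mass of close rivals.

**Lemma 4.** *Let $M$ be a nonnegative square matrix of rank at most $r$ with unit diagonal. Let $\mu_k>0$ and $\epsilon\in(0,1]$. Suppose that $\sum_{l:\,M_{kl}>1-\epsilon}\mu_l\le D$ for every $k$. Then $\sum_k\mu_k\le4D\kappa^r\epsilon^{-(r-1)/2}$.*

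*Proof.* The hypothesis includes the term $l=k$, so $\mu_k\le D$. Sample each index $k$ independently with probability $\mu_k/(2D)$. Keep a sampled $k$ if no other sampled $l$ has $M_{kl}>1-\epsilon$. By a union bound, $k$ is kept with probability at least $\mu_k/(4D)$.

Lemma 3, applied to the principal submatrix on the kept indices, shows that at most $\kappa^r\epsilon^{-(r-1)/2}$ indices are kept. Now take expectations. $\square$

Call a family of bundles $(y_k)$ *feasible in expectation* if $\sum_k\mu_ky_{k,j}\le1$ for every item $j$. Set $\gamma=104\kappa^2$.

**Lemma 5 (Spreading).** *Fix a Bayesian $(r,\eta)$-instance and $K>0$. Suppose that $\Delta:=\gamma(K\eta)^{2/(r+1)}\le1$. Then there is a family $(y_k)$, feasible in expectation and with every $u_k(y_k)>0$, such that*
$$\sum_k\mu_kw_k\,K\|y_k\|_\infty\le\Delta
\qquad\text{and}\qquad
\sum_k\mu_kw_k\ln\frac{u_k(z_k)}{u_k(y_k)}\le2\Delta$$
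*for every family $(z_k)$ that is feasible in expectation.*

*Proof.* We solve a welfare problem in which large shares use up extra supply. Let $\varphi(a)=a+Ka^2/2$ and $\Lambda_j(y)=\sum_k\mu_k\varphi(y_{k,j})$. Let $y\ge0$ maximize
$$\sum_k\mu_kw_k\ln u_k(y_k)-\frac\Delta m\sum_j\Lambda_j(y)\qquad\text{subject to }\Lambda_j(y)\le1\text{ for all }j.$$
This is a concave program on a compact set. A small positive $y$ is strictly feasible and has finite value. So a maximizer exists, with every $u_k(y_k)>0$, and so do multipliers $\lambda_j\ge0$ for the constraints. The maximizer is feasible in expectation because $\varphi(a)\ge a$.

**Prices.** Put $\pi_j=\lambda_j+\Delta/m>0$. Each $y_k$ maximizes $w_k\ln u_k(z)-\sum_j\pi_j\varphi(z_j)$ over $z\geq 0$. The cost term is differentiable, so $y_k$ also maximizes $w_k\ln u_k(z)-g_k\cdot z$, where
$$g_{k,j}=\pi_j(1+Ky_{k,j}).$$
By complementary slackness and Lemma 1(a),
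$$\sum_j\lambda_j=\sum_j\lambda_j\Lambda_j(y)\le\sum_k\mu_k\,g_k\cdot y_k=1.$$
Hence $\sum_j\pi_j\le1+\Delta$.

Let $\delta_k=K\|y_k\|_\infty$, so that $g_k\le(1+\delta_k)\pi$. Lemma 1(a) and Jensen's inequality give
$$\sum_k\mu_kw_k\ln\frac{u_k(z_k)}{u_k(y_k)}\le\sum_k\mu_kw_k\ln(1+\delta_k)+\ln\sum_k\mu_k\,\pi\cdot z_k\le\sum_k\mu_kw_k\delta_k+\Delta.$$
It remains to prove that $\sum_k\mu_kw_k\delta_k\le\Delta$.

**Few centers hold large shares.** Fix $\delta>0$ and let $J=\{k:\delta_k\ge\delta\}$. For $k\in J$, choose an item $j(k)$ with $Ky_{k,j(k)}\ge\delta$. Lemma 1(b) gives a scaled valuation vector $v_k\le g_k$, with equality at $j(k)$. Define
$$M_{kl}=\frac{v_{l,j(k)}}{v_{k,j(k)}}\le\frac{1+Ky_{l,j(k)}}{1+\delta}\qquad(k,l\in J).$$
This matrix is nonnegative and has unit diagonal. Its rank is at most $r$, since the $v_l$ lie in a subspace of dimension at most $r$.

Take $\epsilon=\delta/(2+2\delta)$. If $M_{kl}>1-\epsilon$, then $Ky_{l,j(k)}>\delta/2$, and so $\varphi(y_{l,j(k)})\ge\delta(1+\delta)/(8K)$. Because $\Lambda_{j(k)}(y)\le1$, Lemma 4 applies with $D=8K/(\delta(1+\delta))$.

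We have $\epsilon\ge\min\{\delta,1\}/4$ and $w_k\le\eta$. With $B=16K\eta(2\kappa)^r$, Lemma 4 therefore gives
$$\sum_{k:\,\delta_k\ge\delta}\mu_kw_k\le
\begin{cases}B\,\delta^{-(r+1)/2}&\text{if }\delta\le1,\\ B\,\delta^{-2}&\text{if }\delta\ge1.\end{cases}$$

**Integrating the tail.** Let $b=B^{2/(r+1)}$. Then $b\le26\kappa^2(K\eta)^{2/(r+1)}=\Delta/4\le1$, and so $B\le b$. The tail above is also at most $1$. Therefore
$$\sum_k\mu_kw_k\delta_k\le b+\int_b^\infty B\delta^{-(r+1)/2}\,d\delta+\int_1^\infty B\delta^{-2}\,d\delta=b+\frac{2b}{r-1}+B\le4b\le\Delta.\qquad\square$$

### 4.2 Price of Anarchy of the Trading Post Mechanism: Upper Bounds

**Theorem 2.** *On every $(r,\eta)$-instance, and for every $p$, each pure Nash equilibrium of the Trading Post satisfies*
$$\frac{\mathrm{OPT}}{\mathrm{NW}}\le\min\big\{2,\ \exp\big(3\gamma\,\eta^{2/(r+1)}\big)\big\}=1+O\big(\eta^{2/(r+1)}\big).$$
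*If $p\ge-1$, the same bound holds for coarse correlated equilibria, and for mixed Bayes–Nash equilibria of Bayesian $(r,\eta)$-instances.*

*Proof.* Let $\pi_j$ be the expected total bid on item $j$, so $\sum_j\pi_j\le1$. We first show that for every type $k$ and every bundle $y$ with $u_k(y)>0$,
$$U_k\ge\frac{u_k(y)}{\pi\cdot y/w_k+\|y\|_\infty}.\tag{4}$$

**The deviation.** Take $\pi'$ strictly larger than $\pi$ in every coordinate. Put $t=\pi'\cdot y/w_k>0$ and $\theta=1/(t+\|y\|_\infty)$. Let type $k$ bid
$$b_j=\frac{\theta y_j\pi'_j}{1-\theta y_j}.$$
Since $1-\theta y_j\ge\theta t$, these bids total at most $w_k$.

Let $P_j$ be the other centers' total bid on $j$. Its distribution does not depend on the deviator's type, and $\mathbb EP_j\le\pi'_j$. For $y_j>0$, the share $X_j=b_j/(b_j+P_j)$ therefore satisfies
$$\mathbb E\Big[\frac{\theta y_j}{X_j}\Big]\le\theta y_j\Big(1+\frac{\pi_j'}{b_j}\Big)=1.$$
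In a pure Nash equilibrium this says that $X\ge\theta y$, so $u_k(X)\ge\theta u_k(y)$.

Now let $p\ge-1$. Fix an optimal split of $\theta y$, and split $X$ in the same proportions. Individuals with zero utility in the fixed split, who can exist only if $p>0$, may be ignored. Each remaining individual's utility is multiplied by a weighted arithmetic mean of the numbers $X_j/(\theta y_j)$. The center's $p$-mean is multiplied by a weighted $p$-mean of those factors. None of the weights depend on $X$.

Both means dominate the harmonic mean with the same weights. So $u_k(\theta y)/u_k(X)$ is at most a fixed convex combination of the numbers $\theta y_j/X_j$, and its expectation is at most $1$. Jensen's inequality gives $\mathbb Eu_k(X)\ge\theta u_k(y)$.

In either case, the equilibrium condition gives $U_k\geq\theta u_k(y)$. Letting $\pi'\to\pi$ proves (4).

**Summing over centers.** Let $(y_k)$ be feasible in expectation, with positive utilities. By (4) and Jensen's inequality,
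$$\sum_k\mu_kw_k\ln\frac{u_k(y_k)}{U_k}\le\ln\Big(1+\sum_k\mu_kw_k\|y_k\|_\infty\Big).\tag{5}$$

Let $z_k$ be the expected bundle of type $k$ under an optimal allocation rule. This family is feasible in expectation, and $\|z_k\|_\infty\le1$. By concavity, $\prod_ku_k(z_k)^{\mu_kw_k}\ge\mathrm{OPT}$. Taking $y=z$ in (5) gives the bound $2$.

Let $\Delta=\gamma\eta^{2/(r+1)}$. If $\Delta>1$, we are done. Otherwise, take $y$ from Lemma 5 with $K=1$. Then (5) gives $\ln(\mathrm{OPT}/\mathrm{NW})\le2\Delta+\ln(1+\Delta)\le3\Delta$. $\square$

**Remark (Robustness).** Suppose only that $A'\le A\le(1+\xi)A'$ for a nonnegative matrix $A'$ of rank at most $r$, and that no deviation gains more than a factor $1+\xi'$. Applying Lemma 5 to $A'$ gives the bound of Theorem 2 multiplied by $(1+\xi)(1+\xi')$.

### 4.3 Price of Anarchy of the Trading Post Mechanism: Lower Bounds

**Theorem 3.** *There is an $(r,\eta)$-instance, with all values in $[1/2,1]$, on which the Trading Post has a pure Nash equilibrium with $\mathrm{OPT}/\mathrm{NW}\ge1+\Omega(\eta^{2/(r+1)})$.*

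*Proof.* Set
$$L=\big\lceil2^{11}\eta^{-2/(r+1)}\big\rceil,\qquad\delta=\frac1{3L-1},\qquad N=\big\lceil\eta^{-(r-1)/(r+1)}\big\rceil.$$
Then $N^{2/(r-1)}\le4\eta^{-2/(r+1)}\le\delta_0/\delta$, so Lemma 2 applies. For each of its $2N$ vectors, create one item and $L$ centers with that vector. Values are inner products. There are $2LN\ge1/\eta$ centers, each with the same budget $w$.

Let every center bid $2w/3$ on the item with its own vector, and $w/3$ on the other item of the pair. Every item receives total bid $Lw$. A center's two shares are $2/(3L)$ and $1/(3L)$.

The marginal utility of a bid on an item of value $v$, of which the center holds a share $x$, is $v(1-x)/(Lw)$. It is the same on the center's two items, because
$$1-\frac2{3L}=(1-\delta)\Big(1-\frac1{3L}\Big).$$
On any other item, $v(1-x)\le(1-\delta)^2$, which is no larger. Utility is concave in a center's own bids, so the profile is an equilibrium.

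Every center has utility $(1-\delta/3)/L$. Dividing each item among the centers with its own vector gives everyone $1/L$. The ratio is therefore at least $1+\delta/3$. $\square$

## 5 The First-Price Auction

Pure equilibria of the auction on small lots always exist. Take a Fisher market equilibrium, let everyone bid the market price on every lot, and break ties according to the market allocation. Ties are not essential here. Lowering all losing bids by a factor $1-\xi$ keeps the outcome, and no deviation then gains more than a factor $1/(1-\xi)$.

In the Trading Post, market power sends items to the wrong centers. In the First-Price auction, it only raises the effective budgets of some centers. This has a second-order effect on Nash welfare.

**Theorem 4.** *For every $p$, the pure Price of Anarchy of the First-Price auction on small lots, over $(r,\eta)$-instances, is $1+\Theta(\varepsilon^*)$.*

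*Proof.* **Upper bound.** Fix a pure equilibrium. No center overspends, since it could bid zero instead. Cut the items into finitely many intervals on which the winner and the price are constant, and treat each interval as an item. This changes neither the rank nor $\mathrm{OPT}$.

Let $\pi_j$ be the amount paid for item $j$, so $\sum_j\pi_j\le1$. Let $S_c$ be the set won by center $c$, and let $x_c$ be its indicator vector.

By slightly outbidding the current prices, $c$ can obtain any $z\in[0,1]^m$ with $\pi\cdot z<w_c$. By homogeneity, $x_c$ maximizes $w_c\ln u_c(z)$ over $\{z\in[0,1]^m:\pi\cdot z\le w_c\}$. Take multipliers $\theta_c\ge0$ for the budget and $\nu_c\in\mathbb R_+^m$ for the constraints $z\le1$. Then Lemma 1 applies to $x_c$ with
$$g_c=\theta_c\pi+\nu_c.$$
By complementary slackness, $\nu_c$ is supported on $S_c$ and $\theta_c\,\pi\cdot x_c=\theta_cw_c$. Since $g_c\cdot x_c=w_c$, we get $\sum_j\nu_{c,j}=\delta_cw_c$, where $\delta_c:=1-\theta_c\in[0,1]$.

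*The loss is quadratic in the $\delta_c$.* Let $x^*$ be an optimal allocation and put $t_c=\pi\cdot x^*_c/w_c$. Then $\sum_cw_ct_c\le1$. By Lemma 1(a),
$$\frac{u_c(x_c^*)}{u_c(x_c)}\le R_c:=(1-\delta_c)t_c+\delta_c.$$
If $\delta_c\le1/2$, then
$$\ln R_c\le\ln(1-\delta_c)+\frac{R_c}{1-\delta_c}-1\le t_c-1+\frac{\delta_c^2}{1-\delta_c}.$$
If $\delta_c>1/2$, then $\ln R_c\le R_c-1\le t_c-1+\delta_c$. In both cases $\ln R_c\le t_c-1+2\delta_c^2$. Hence
$$\ln\frac{\mathrm{OPT}}{\mathrm{NW}}\le2\sum_cw_c\delta_c^2\le2.\tag{6}$$

*The $\delta_c$ obey the markup inequality.* Consider a center with $\delta_c>0$. By averaging, some $j(c)\in S_c$ has $\nu_{c,j(c)}\ge\delta_cg_{c,j(c)}>0$. Take the vector that Lemma 1(b) provides for this item.

If $\theta_c>0$, divide the vector by $\theta_c$. If $\theta_c=0$, it vanishes outside $S_c$, and we scale it until its $j(c)$-th entry is at least $2\pi_{j(c)}$. Either way, the resulting vector $v_c$ has $v_{c,j(c)}>0$ and satisfies
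$$v_{c,j}\le\pi_j\quad\text{for }j\notin S_c,\qquad\qquad\pi_{j(c)}\le(1-\delta_c/2)\,v_{c,j(c)}.$$
The sets $S_c$ are disjoint. So the matrix $M_{cd}=v_{d,j(c)}/v_{c,j(c)}$ satisfies the hypotheses of Lemma 3, with margins $\delta_c/2$.

Apply Lemma 3 with the rank bound $\bar r=\max\{r,5\}$. Since $(\bar r-1)/2\ge2$, Jensen's inequality gives
$$\sum_cw_c\delta_c^2\le\Big(\sum_cw_c\delta_c^{(\bar r-1)/2}\Big)^{4/(\bar r-1)}\le4\,(\eta\kappa^{\bar r})^{4/(\bar r-1)}\le4\kappa^5\varepsilon^*.$$
Together with (6), this proves the upper bound.

**Lower bound.** Use the cell market of Section 3 with every special center high, and with $S=L+1-(1-\delta)/2$. Rescale the currency so that each budget is $1$. Let everyone bid $\pi$ on every lot.

Break ties so that each ordinary center gets one unit of its common item. Each special center gets its special item and $1-(1-\delta)/2$ units of its common item. All budgets are spent exactly. Ordinary centers have utility $1$, and special centers have utility $1+\tau$. By $(\ast)$, no affordable bundle is better, so this is an equilibrium.

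In each cell, move $\tau/2$ units of the common item from the special center to one ordinary center. The product of the cell's utilities grows by the factor
$$\frac{(1+\tau/2)^2}{1+\tau}\ge1+\frac{\tau^2}{8}.$$
By (1), $\mathrm{OPT}/\mathrm{NW}\ge(1+\tau^2/8)^{1/(L+1)}=1+\Omega(\varepsilon^*)$. $\square$

## 6 A Truthful Mechanism

We now let each center report its individuals' valuations, and we ask for dominant strategies. The Partial Allocation mechanism [CGG13] multiplies the bundle of center $c$ by $e^{-T_c/w_c}$, where $T_c$ is the externality that $c$ imposes on the others. We regularize the objective so that every $T_c$ is close to $w_c$. All bundles can then be scaled back up by nearly $e$.

Let $q=\eta^{-1/4}$, $K=q^2$, and $h(s)=\frac1q\ln\sum_je^{qs_j}$. The function $h$ is convex, and
$$\max_js_j\le h(s)\le\max_js_j+\frac{\ln m}{q}.$$
Using the reported utilities, the mechanism proceeds as follows.

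1. Compute a maximizer $\hat x$, over all $x\ge0$ and with no supply constraint, of
$$F(x)=\sum_cw_c\big(\ln u_c(x_c)-K\|x_c\|_\infty\big)-h\Big(\sum_cx_c\Big).$$
2. Let $G_c$ be $F$ with the term $w_c\ln u_c(x_c)$ omitted. Set $T_c=\max_{x:\,x_c=0}G_c(x)-G_c(\hat x)$.
3. Give center $c$ the bundle $e^{1-T_c/w_c}\,\hat x_c/Z$, where $Z=e^{1/q}\big(1+(\ln m)/q\big)$. Discard whatever remains.

The maxima exist, because the penalties grow linearly and the other terms grow logarithmically. Ties are broken by any fixed rule. The mechanism does not need to know $r$.

**Theorem 5.** *For every $p$, the mechanism is feasible for all reports, and truthful reporting is a dominant strategy. On every $(r,\eta)$-instance with $\gamma\eta^{1/(r+1)}\le1$,*
$$\ln\frac{\mathrm{OPT}}{\mathrm{NW}}\le3\gamma\,\eta^{1/(r+1)}+(1+2\ln m)\,\eta^{1/4}.$$

*Proof.* **Truthfulness.** By homogeneity, the logarithm of the true utility of center $c$ is
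$$1-\ln Z+\frac1{w_c}\Big(w_c\ln u_c(\hat x_c)+G_c(\hat x)-\max_{x:\,x_c=0}G_c(x)\Big).$$
The function $G_c$ does not depend on the report of $c$. A truthful report makes $\hat x$ maximize this expression.

**Feasibility.** Let $s=\sum_c\hat x_c$, let $\pi=\nabla h(s)$, and let $a_c=\|\hat x_c\|_\infty$. Note that $\pi$ is a probability vector. Rescaling $\hat x_c$ cannot increase $F$, so
$$w_c=w_cKa_c+\pi\cdot\hat x_c.\tag{7}$$
In particular, $a_c\le1/K$ and $\pi\cdot s\le1$. By convexity,
$$\max_js_j\le h(s)\le h(0)+\pi\cdot s\le1+\frac{\ln m}{q}.$$

The formula for the gradient of $h$ gives $\nabla h(s-\hat x_c)\ge e^{-qa_c}\pi\ge(1-1/q)\pi$. To bound $T_c$ from below, evaluate $G_c$ at $\hat x$ with $\hat x_c$ replaced by zero. Using convexity and (7),
$$T_c\ge w_cKa_c+h(s)-h(s-\hat x_c)\ge w_cKa_c+(1-1/q)\,\pi\cdot\hat x_c\ge(1-1/q)\,w_c.$$
So the total amount of item $j$ allocated is at most $e^{1/q}s_j/Z\le1$.

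**Welfare.** Let $x'$ attain the maximum in the definition of $T_c$. For $\theta\in(0,1)$, concavity of $G_c$ gives
$$F(\hat x)\ge F\big((1-\theta)\hat x+\theta x'\big)\ge F(\hat x)+w_c\ln(1-\theta)+\theta T_c.$$
Letting $\theta\to0$ shows that $T_c\le w_c$. Thus every center receives at least $\hat x_c/Z$.

Next, $h(s)\ge\pi\cdot s$, so summing (7) gives
$$\sum_cw_c\ln u_c(\hat x_c)=F(\hat x)+\sum_cw_cKa_c+h(s)\ge F(\hat x)+1.$$
Apply Lemma 5 with this $K$, so that $\Delta=\gamma\eta^{1/(r+1)}$. Its allocation $y$ is feasible, and hence
$$F(\hat x)\ge F(y)\ge\ln\mathrm{OPT}-3\Delta-1-\frac{\ln m}{q}.$$
Combining these bounds with $\ln Z\le(1+\ln m)/q$ completes the proof. $\square$

## A Missing Proofs

*Proof of Lemma 1.* (a) By homogeneity, $w\ln\theta-\theta\,g\cdot x$ is maximized at $\theta=1$. Hence $g\cdot x=w$. If $u_c(z)>0$, rescale $z$ so that $u_c(z)=u_c(x)$. Optimality of $x$ then gives $g\cdot z\ge w$, which is the claimed inequality. If $u_c(z)=0$, the inequality is trivial.

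(b) Take an optimal split of $x$ that hands out the whole bundle. Let $i$ be an individual who receives a positive amount of item $j$. We must have $A_{j,i}>0$, since otherwise discarding her share would lower the cost without lowering any utility.

Suppose that $A_{j',i}\,g_j>A_{j,i}\,g_{j'}$ for some item $j'$. Replace each unit of $j$ that she holds by $A_{j,i}/A_{j',i}$ units of $j'$. This keeps her utility and lowers the cost, again contradicting the optimality of $x$. So $v=(g_j/A_{j,i})\,A^{(i)}$ has the required properties. $\square$

*Proof of Lemma 2.* Let $\rho=\arccos(1-\delta)$, so that $\rho\le2\sqrt\delta\le1/16$. Take a maximal $8\sqrt\delta$-separated subset of the ball of radius $1/4$ in $\mathbb R^{r-1}$. Balls of radius $8\sqrt\delta$ around its points cover that ball. So the subset has at least $(32\sqrt\delta)^{-(r-1)}\ge N$ points.

Lift $N$ of these points to the unit sphere by $z\mapsto\big(z,\sqrt{1-\|z\|_2^2}\big)$, and call the results $e_1,\dots,e_N$. Their pairwise angles are at least $8\sqrt\delta\ge4\rho$. Let $f_a$ be any unit vector at angle $\rho$ from $e_a$.

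The angle between two vectors from different pairs is at least $2\rho$. It is at most $2(\arcsin(1/4)+1/16)<1$. Their inner product therefore lies between $\cos1>1/2$ and $\cos2\rho\le\cos^2\rho=(1-\delta)^2$. $\square$
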